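\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\allowdisplaybreaks

\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{On Compressing a Fixed-Range Random Geometric Graph on the Torus to Its Entropy in Randomized Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the lossless compression of a \emph{hard} random geometric graph (RGG) $G_m$ with $m$ vertices on the unit torus $\T^d$, where the dimension $d\geq1$ and the rational connection range $0<r<1/2$ are fixed. The encoder sees the adjacency matrix but not the node locations. Vippathalla, Coon and Badiu showed that $H(G_m)\sim dm\log_2m$ for $r\leq1/4$, and asked for a compression scheme that comes close to this length. Our main result is a polynomial-time prefix-free code of expected length at most $H(G_m)+2+o(1)$ bits, in which the encoder and the decoder share random bits. Without shared randomness, $2\log_2m+O(1)$ further bits suffice, with decoding error probability at most $2^{-m}$. The code rests on a second result: outside an event of polynomially small probability, one can in polynomial time approximate the probability of the observed graph to any inverse-polynomial relative error, and sample the node locations from their posterior distribution to any inverse-polynomial accuracy. As a consequence, $H(G_m)$ itself can be approximated in randomized polynomial time.
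\end{abstract}

\section{Introduction}\label{sec:introduction}
The links of a wireless network, and of many other spatial networks, are decided by the distances between the nodes. The basic model for this is the hard random geometric graph (RGG) \cite{penrose}, in which $m$ random points are joined whenever they lie within a range $r$ of each other. Often only the links are recorded. For a fixed range the adjacency matrix has order $m^2$ nonzero entries, although it is generated by just $dm$ hidden coordinates. We are interested in whether an efficient algorithm can remove all of this redundancy.

The benchmark is the Shannon entropy. No prefix-free code for a random graph $G_m$ has expected length below $H(G_m)$, and arithmetic coding achieves
$$\ex[\text{length}]<H(G_m)+2,$$
provided that the conditional probability of each edge given the earlier ones is available \cite{cover}. Codes that attain the leading terms of the entropy are known for the structures of Erd\H{o}s--R\'enyi graphs \cite{choi} and for sparse graphs with a local weak limit \cite{delgosha}. The structure of a one-dimensional RGG can be stored in $O(m)$ bits \cite{badiu1d}, and geometric embeddings have been used in practical graph compressors \cite{hyperbolic}. For the hard RGG on $\T^d$ with $r\leq1/4$, Vippathalla, Coon and Badiu \cite{vcb} recently proved that $H(G_m)\sim dm\log_2m$. They left open the design of a scheme whose length is close to the entropy.

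The obstacle is that the probability of a geometric graph is the volume of its set of realizations, which is a non-convex set in dimension $dm$. Exact calculations have been made for three nodes \cite{badiu2018,baker}, and Baker and Dettmann \cite{baker} report that direct Monte Carlo estimates of the entropy are effective up to about seven nodes. In the plane it is NP-hard to decide whether a graph has any realization \cite{breu}, and a realization may need exponentially many digits \cite{mcdiarmid}. For random inputs, the algorithms of \cite{diaz,dani} find approximate locations. On the unit square, the best error bound in these works is of order $\sqrt{\log m/m}$, which leaves about $m^{3/2}$ pairs undecided.

In this work we show that the obstacle disappears for random inputs. For fixed $d\geq1$ and fixed rational $0<r<1/2$, we give polynomial-time algorithms that approximate the probability of a typical RGG on $\T^d$ and draw an almost uniform realization of it. With random bits shared by the two terminals, they yield a polynomial-time code with
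$$\ex[\text{length}]\leq H(G_m)+2+o(1).$$
The code therefore attains every unbounded term of the entropy, and does so without a formula for any of them. The proof has two main ingredients. The first is an estimate of the locations whose error has the optimal order $1/m$, with no logarithmic factor. The second is a way to reach almost all of the realization space by slightly perturbing convex polytopes contained in it.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d\geq1$ and a rational $r\in(0,1/2)$ are fixed. For $y\in\T^d$ we write $|y|$ for the toroidal distance from $y$ to $0$, and if $|y|<1/2$ we identify $y$ with its shortest representative in $\R^d$. On $\R^d$, $|\cdot|$ is the Euclidean norm. The isometries of $\T^d$ are the maps $z\mapsto Oz+t$, where $O$ is a signed permutation matrix.

Let $X=(X_1,\ldots,X_m)$ be independent uniform points of $\T^d$. The hard RGG $G_m$ has vertex set $[m]$ and edge variables $E_{i,j}=\one\{|X_i-X_j|\leq r\}$. We list these in the order
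\begin{equation}\label{eq:order}
E_{1,2},\ E_{1,3},\ E_{2,3},\ E_{1,4},\ \ldots,\ E_{m-1,m}.
\end{equation}
For $0\leq\ell\leq m-1$, let $G_{m,\ell}$ be the initial segment consisting of $G_{m-1}$ and $E_{1,m},\ldots,E_{\ell,m}$. Thus $G_{m,m-1}=G_m$. The pairs that occur in $G_{m,\ell}$ are called \emph{observed}.

Logarithms are to base $2$. The letter $C$ denotes constants that may change from line to line. Constants, and the polynomials that bound running times, may depend on $d$, $r$ and an integer accuracy parameter $A\geq1$, but not on $m$ or $\ell$. We always take $m$ large enough. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(m^{-A})$ for every $A$.

Put $r_0=\frac12\min\{r,\frac12-r\}$. The shell
$$\cS_t=\{y\in\T^d:\ r-t\leq|y|\leq r+t\}$$
has volume at most $Ct$ for all $t>0$. Let $\vartheta(y)$ be $y/|y|$ multiplied by a piecewise linear function of $|y|$ with values in $[0,1]$, which equals $1$ on $\cS_{r_0}$ and vanishes outside $\cS_{3r_0/2}$. The field $\vartheta$ is Lipschitz and odd, and $\vartheta(Oy)=O\vartheta(y)$.

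\subsection{The realization space}
For a value $g$ of $G_{m,\ell}$, let $\cR(g)\subseteq(\T^d)^m$ be the set of configurations that produce $g$. Then
\begin{equation}\label{eq:volume}
P(g)\triangleq\pr(G_{m,\ell}=g)=\vol(\cR(g)),
\end{equation}
and the law of $X$ given $G_{m,\ell}=g$ is uniform on $\cR(g)$. This is the pointwise form of the identity $H(G_m)=-h(X\mid G_m)$ on which the lower bound of \cite{vcb} is based. For convex sets, volumes can be computed by the following classical result.

\begin{theorem}[Dyer--Frieze--Kannan \cite{dfk}; see also \cite{kls}]\label{thm:dfk}
Let $K$ be a bounded polytope of positive volume, given by rational inequalities, and let $\varepsilon>0$. A randomized algorithm, running in time polynomial in the input length and $1/\varepsilon$, estimates $\vol(K)$ within a factor $1\pm\varepsilon$ with probability at least $1-\varepsilon$. Within the same time one can draw a point whose law is within total variation distance $\varepsilon$ of the uniform law on $K$.
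\end{theorem}

As usual, a random real point is produced through polynomially many of its binary digits, the others being understood as fair bits.\footnote{The random points that we test for membership in a set have densities at most $2^{\mathrm{poly}(m)}$. Hence polynomially many digits decide each test, except with probability $2^{-m}$. These errors, and those of simulating rational probabilities by fair bits, are absorbed in the error bounds below.} A \emph{polytope in $(\T^d)^m$} is the image of a polytope that lies in a cube of side less than $1$ in $\R^{dm}$.

\section{Compression of an RGG}\label{sec:results}
\subsection{A code that attains the entropy}
In our main result both terminals know $d$, $r$ and $m$, and the encoder receives only the adjacency matrix.

\begin{theorem}\label{thm:code}
Fix $d\geq1$ and a rational $0<r<1/2$. In each of the following settings there are an encoder and a decoder that run in time polynomial in $m$ on every input.
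\begin{enumerate}
\item The terminals share a string of fair bits that is independent of the graph. For every value of the string, the code is prefix-free and lossless on all graphs with vertex set $[m]$. Its length $L$ satisfies
$$\ex[L(G_m)]\leq H(G_m)+2+O\big(1/\sqrt{\log m}\big).$$
\item The terminals have only private random bits. Every graph is decoded correctly with probability at least $1-2^{-m}$, and
$$\ex[L(G_m)]\leq H(G_m)+2\log m+O(1).$$
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{proof:code}.
\end{proof}

By \cite{vcb}, both lengths are asymptotic to $dm\log m$ when $r\leq1/4$. Fixing the best shared string for each $m$ gives deterministic circuits of polynomial size with the length in part 1).

\subsection{Probability of a graph and posterior sampling}
The code is an arithmetic code whose predictions come from the next theorem.

\begin{theorem}\label{thm:sample}
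Fix $d\geq1$, a rational $0<r<1/2$ and $A\geq1$. There is a randomized polynomial-time algorithm that, on input $G=G_{m,\ell}$, returns a number $\hat P$ and a configuration $Y\in(\T^d)^m$ with the following properties.
\begin{enumerate}
\item With probability $1-O(m^{-A})$ over the graph and the algorithm, $|\hat P/P(G)-1|\leq m^{-A}$.
\item The total variation distance between the laws of $(G,Y)$ and $(G,X)$ is $O(m^{-A})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{proof:sample}.
\end{proof}

In particular, with probability $1-O(m^{-A})$ the configuration $Y$ reproduces every edge and every non-edge of $G$. Repeated sampling approximates the posterior mean of any bounded, efficiently computable function of the locations. Part 1) also makes the entropy computable.

\begin{corollary}\label{cor:entropy}
In the setting of Thm.~\ref{thm:sample}, a randomized algorithm with running time polynomial in $m$ estimates $H(G_m)$ to within $m^{-A}$ bits w.o.p.
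\end{corollary}
\begin{proof}
There are $2^{\binom m2}$ graphs, so $\pr(-\log P(G_m)>t)\leq2^{\binom m2-t}$. Hence truncating $-\log P(G_m)$ at $m^2$ changes its mean by an exponentially small amount. Apply Thm.~\ref{thm:sample} with $A+3$ in place of $A$, and clip $-\log\hat P$ to $[0,m^2]$. The result has mean $H(G_m)+O(m^{-A-1})$. Average it over $m^{2A+5}$ simulated graphs and apply Hoeffding's inequality.
\end{proof}

\subsection{Geometry of the realization space}
An edge imposes a locally convex constraint on the locations, a fact used for sensor localization in \cite{doherty}. For $d\geq2$ a non-edge does not. We will replace each non-edge constraint by a stronger linear one, and recover the lost part of $\cR(g)$ by a small random perturbation.

Let $\Xi_1,\ldots,\Xi_m$ be independent vectors with the following law. For each integer $1\leq s\leq\frac14\log m$, with probability $4^{-s}$ the vector $\Xi_i$ is $2^s$ times a uniformly chosen signed coordinate vector. Otherwise $\Xi_i=0$. We call $\xi=m^{-2}(\Xi_1,\ldots,\Xi_m)$ the \emph{jitter}. It satisfies
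\begin{equation}\label{eq:jitter}
|\xi_i|\leq m^{-1.75},\quad \pr(\Xi_i=0)\geq\tfrac23,\quad \pr(|\Xi_i|>t)\leq\tfrac{4}{3t^2}.
\end{equation}

\begin{theorem}\label{thm:convex}
Fix $d\geq1$, a rational $0<r<1/2$ and $A\geq1$. There are an integer $C_A$ and a deterministic polynomial-time algorithm that maps each value $g$ of $G_{m,\ell}$ to a list of $M\leq m^{C_A}$ rational polytopes
$$K_1(g),\ldots,K_M(g)\subseteq\cR(g)$$
such that, with probability $1-O(m^{-A})$ over $X$,
\begin{equation}\label{eq:convex}
\max_\gamma\ \pr\big(X+\xi\in K_\gamma(G_{m,\ell})\mid X\big)\geq m^{-C_A}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{proof:convex}.
\end{proof}

Informally, if the direction of a non-edge is known to within $\varepsilon$, then linearizing its constraint loses a layer of thickness $\varepsilon^2$. About $m^2\varepsilon^2$ pairs fall in such layers, and the chance that a perturbation repairs them all is exponentially small in this number. Even $\varepsilon=(\log m)/m$ would therefore be too large. The next theorem supplies the accuracy that we need.

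Let $R\subseteq[m]$ be a fixed set of vertices. A \emph{locator based on $R$} is a deterministic polynomial-time algorithm whose input is the graph induced on $R$, together with the bits $\one\{|X_i-z|\leq r\}$, $i\in R$, of an unknown point $z\in\T^d$. Its output is a rational point $f(z)\in\T^d$. The function $f$ depends only on $(X_i)_{i\in R}$.

\begin{theorem}\label{thm:locate}
Fix $d\geq2$ and a rational $0<r<1/2$, and let $|R|\geq m/4$. There is a locator based on $R$ for which, w.o.p., there is an isometry $\iota$ of $\T^d$ such that $w(z)=|f(z)-\iota(z)|$ satisfies
\begin{equation}\label{eq:locate}
\Big(\int_{\T^d}w^{10}\Big)^{1/10}\leq\frac Cm,\qquad \sup_zw(z)\leq Cm^{-0.9}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:locate}.
\end{proof}

The order $1/m$ cannot be improved. Indeed, $m$ balls produce only $O(m^d)$ adjacency patterns, so any locator takes $O(m^d)$ values.

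\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:code}: From sampling to compression}\label{proof:code}
Arithmetic coding with estimated probabilities, and the use of a short hint to make the terminals round alike, are known techniques; see \cite{tvz}. We need to check that the estimation errors have a vanishing total cost.

Let $k_0=\lfloor\sqrt{\log m}\rfloor$. Put $n_k=m$ for $k<k_0$ and $n_k=k$ for $k_0\leq k\leq m$. The bits that precede $E_{j,k}$ in \eqref{eq:order} form $G_{k,j-1}$. Given these bits, we can sample $k$ locations $Y$ with total variation error $O(n_k^{-6})$, in the sense of part 2) of Thm.~\ref{thm:sample}. For $k\geq k_0$ we use that theorem with $A=6$. For $k<k_0$ we draw $m^7$ independent uniform configurations and keep the first that produces the given bits. This fails with probability
$$\sum_gP(g)(1-P(g))^{m^7}\leq2^{k^2}m^{-7}\leq m^{-6}.$$

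Define two functions of $G_{k,j-1}$ by
\begin{align*}
q&=\pr(E_{j,k}=1\mid G_{k,j-1}),\\
\bar q&=\pr(|Y_j-Y_k|\leq r\mid G_{k,j-1}).
\end{align*}
Then $\ex|q-\bar q|\leq Cn_k^{-6}$. Let $q^*$ be $\bar q$ clipped to the interval $[n_k^{-3},1-n_k^{-3}]$. Bounding the binary relative entropy by the $\chi^2$ divergence gives
\begin{align*}
\ex[D(q\|q^*)]&\leq Cn_k^3\,\ex(q-q^*)^2\\
&\leq Cn_k^3\big(\ex|q-\bar q|+n_k^{-6}\big)\leq Cn_k^{-3}.
\end{align*}
Let $Q^*$ be the law on graphs whose successive conditional probabilities are the numbers $q^*$. By the chain rule,
\begin{align}
\ex[-\log Q^*(G_m)]-H(G_m)&\leq C\sum_{k=2}^mk\,n_k^{-3}\nonumber\\
&=O\big(1/\sqrt{\log m}\big).\label{eq:redundancy}
\end{align}

A terminal estimates each $\bar q$ by the empirical frequency in $m^{20}$ runs of the sampler. For every input, Hoeffding's inequality shows that the error exceeds $m^{-9}$ with probability at most $2e^{-2m^2}$. Now suppose that, along a graph $g$, each $\bar q$ is replaced by a rational number within $2m^{-6}$ of it and then clipped. Every factor of $Q^*(g)$ is at least $m^{-3}$, so it changes by a factor $1+O(m^{-3})$. Exact arithmetic coding \cite{cover} with the new predictions takes polynomial time and produces at most
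\begin{equation}\label{eq:length}
-\log Q^*(g)+2+O(1/m)
\end{equation}
bits. Even if the estimates are inaccurate, clipping limits the length to $O(m^2\log m)$, so that event contributes a negligible amount to the mean.

For part 1), assign a separate block of the shared string to each pair $(j,k)$. For a fixed string, each prediction is then a deterministic function of the preceding bits, and both terminals can evaluate it. The code is thus prefix-free and lossless, and \eqref{eq:redundancy} and \eqref{eq:length} bound its expected length.

For part 2), the encoder first computes its $\binom m2$ estimates. It chooses $s\in\{0,\ldots,m^2-1\}$ such that none of them is within $2m^{-9}$ of the grid $sm^{-8}+m^{-6}\Z$. This is possible because each estimate excludes at most one $s$. It sends $s$ in $\lceil2\log m\rceil$ bits, and both terminals round their estimates down to this grid before clipping. If all estimates along the true graph have error at most $m^{-9}$, then by induction the terminals use the same predictions, and \eqref{eq:length} applies. This fails with probability at most $2m^2e^{-2m^2}\leq2^{-m}$, completing the proof.

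\subsection{Proof of Theorem~\ref{thm:sample}: From polytopes to sampling}\label{proof:sample}
We adapt the method of Karp, Luby and Madras \cite{klm} for unions of sets. Apply Thm.~\ref{thm:convex} with $2A$ in place of $A$, and let $T=m^{2C_{2A}+1}$. Remove the polytopes of zero volume by linear programming. Since the jitter takes finitely many values, this affects \eqref{eq:convex} only on a null set. If no polytope remains, return an arbitrary output and put $\Pi_g=0$. Otherwise let $M$ be the number that remain, and put
$$V=\sum_\gamma\vol(K_\gamma),\qquad \Pi_g(x)=\frac1M\sum_\gamma\pr(x+\xi\in K_\gamma).$$
By \eqref{eq:volume} and the inclusions $K_\gamma\subseteq\cR(g)$, we have $V\leq MP(g)$.

Assume for now that volumes and uniform samples of the polytopes are exact. A \emph{round} consists of three steps.
\begin{enumerate}
\item Choose $\gamma$ with probability $\vol(K_\gamma)/V$. Draw $U$ uniformly from $K_\gamma$ and put $Y=U-\xi$.
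\item Reject if $Y\notin\cR(g)$.
\item Draw $t$ uniformly from $\{0,\ldots,T-1\}$ and make $t$ independent tests. A test draws a uniform index $\gamma'$ and a new jitter $\xi'$, and succeeds if $Y+\xi'\in K_{\gamma'}$. Accept $Y$ if no test succeeds.
\end{enumerate}
After step 1), $Y$ has density $M\Pi_g/V$. Each test succeeds with probability $\Pi_g(Y)$. Hence the sub-probability density of an accepted point $y\in\cR(g)$ is
\begin{equation}\label{eq:accepted}
\frac{M\Pi_g(y)}{VT}\sum_{t=0}^{T-1}(1-\Pi_g(y))^t=\frac{M}{VT}\big[1-(1-\Pi_g(y))^T\big].
\end{equation}

Let $\delta(g)$ be the average of $(1-\Pi_g)^T$ over $\cR(g)$. By Thm.~\ref{thm:convex}, $\Pi_G(X)\geq m/T$ with probability $1-O(m^{-2A})$. Therefore
$$\ex[\delta(G)]=\ex\big[(1-\Pi_G(X))^T\big]=O(m^{-2A}).$$
By Markov's inequality, $\delta(G)\leq m^{-A}/4$ with probability $1-O(m^{-A})$. Fix a value $g$ with this property. By \eqref{eq:accepted}, the law of an accepted point is within total variation distance $\delta(g)$ of the uniform law on $\cR(g)$, and a round accepts with probability
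\begin{equation}\label{eq:rate}
a=\frac{M}{VT}(1-\delta(g))P(g)\geq\frac1{2T}.
\end{equation}

Run $N=Tm^{2A+1}$ rounds and let $\hat a$ be the fraction that accept. By the Chernoff bound, $|\hat a/a-1|\leq m^{-A}/4$ w.o.p. Return the first accepted point and $\hat P=VT\hat a/M$. By \eqref{eq:rate}, the relative error of $\hat P$ is at most $m^{-A}/2$.

Finally, implement the procedure by Thm.~\ref{thm:dfk} with $\varepsilon=m^{-A}/(10MN)$. With probability $1-O(m^{-A})$, all volumes are correct within a factor $1\pm\varepsilon$. In that case the law of the $N$ rounds changes by $O(N\varepsilon)$ in total variation, and $V$ changes by a factor $1\pm\varepsilon$. Both assertions follow.

\subsection{Proof of Theorem~\ref{thm:convex}: Polytopes in the realization space}\label{proof:convex}
We first treat $d\geq2$. Split $[m-1]$ into three sets $R_1,R_2,R_3$, each of size at least $m/4$. Let $f_c$, $\iota_c$ and $w_c$ be given by Thm.~\ref{thm:locate} for $R_c$. All pairs in $[m-1]$ are observed, so $f_c(X_i)$ can be computed from $g$ for every $i<m$.

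The \emph{colour} of a pair $e\subseteq[m-1]$ is the smallest $c$ for which $e\cap R_c=\emptyset$. We will estimate the direction of $e$ by the locator of its colour. The point of this choice is that the function $f_c$ is independent of the two endpoints.

\subsubsection*{Construction of the list}
Put $B=A+3$ and $\mathbb G=m^{-B}\Z^d/\Z^d$. A \emph{guess} consists of:
\begin{itemize}
\item signed permutation matrices $O_1,O_2,O_3$ and a point $t\in\mathbb G$;
\item a set $F\subseteq[m]$ with $m\in F$ and $|F|\leq8A+2$, and a point $\hat x_i\in\mathbb G$ for each $i\in F$.
\end{itemize}
There are polynomially many guesses. Given one, put $\hat x_i=O_1f_1(X_i)+t$ for $i\notin F$. For $e=\{i,j\}$ with $i<j$, put
$$y_e=\begin{cases}O_c\big(f_c(X_i)-f_c(X_j)\big)&\text{if }e\cap F=\emptyset,\\ \hat x_i-\hat x_j&\text{otherwise},\end{cases}$$
where $c$ is the colour of $e$. Let $\hat\theta_e$ be a rational vector of norm at most $1$ within $m^{-B}$ of $\vartheta(y_e)$. Let $\mathcal P\subseteq\R^d$ be a rational polytope that lies between the centred balls of radii $r-m^{-B}$ and $r$. Since $d$ is fixed, we can compute one in polynomial time as the convex hull of the points of a fine grid in the larger ball.

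Consider the box of configurations $x_i=\hat x_i+v_i$ with $\|v_i\|_\infty\leq r_0/(8d)$. On this box $|v_i-v_j|\leq r_0/4$. Let $e=\{i,j\}$ be an observed pair. If $\hat x_i-\hat x_j\notin\cS_{r_0/2}$, then the adjacency of $i$ and $j$ is constant on the box, and we discard the guess if it disagrees with $g$. Otherwise we call $e$ \emph{constrained}. In that case $y=(\hat x_i-\hat x_j)+v_i-v_j$ is the shortest representative of $x_i-x_j$, and we impose
\begin{equation}\label{eq:constraints}
\begin{cases}y\in\mathcal P&\text{if $e$ is an edge},\\ \langle\hat\theta_e,y\rangle\geq r+m^{-B}&\text{if $e$ is a non-edge}.\end{cases}
\end{equation}
These conditions are linear in $v$, and they imply $|y|\leq r$ and $|y|>r$, respectively. So every guess that is not discarded gives a rational polytope, possibly empty, inside $\cR(g)$. These polytopes form the list.

\subsubsection*{The correct guess}
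For $e=\{i,j\}$, define the slack $s_e=\big||X_i-X_j|-r\big|$. Let $\Gamma$ be the graph of all pairs with $s_e\leq m^{-1.7}$. With probability $1-O(m^{-A})$, the following hold.
\begin{enumerate}
\item[(a)] The bounds \eqref{eq:locate} hold for $w_1$, $w_2$ and $w_3$.
\item[(b)] Every pair has $s_e\geq m^{1-B}$.
\item[(c)] At most $8A$ vertices lie in components of $\Gamma$ with three or more vertices.
\end{enumerate}
Here (b) is a union bound. If (c) fails, then $\Gamma$ contains a forest with $k\in[8A,8A+2]$ vertices in which every tree has at least three vertices. Such a forest has at least $2k/3$ edges. On the torus, the differences $X_i-X_j$ along a forest are independent and uniform. The expected number of these forests is therefore at most $Cm^{k-1.7\cdot2k/3}=Cm^{-2k/15}\leq Cm^{-A}$.

Assume (a)--(c) and make the following guess. Let $O_c$ be the inverse of the linear part of $\iota_c$. Choose $t$ so that $O_1\iota_1(z)+t$ is within $Cm^{-B}$ of $z$. Let $F$ be the union of the components in (c) and the component of the vertex $m$. For $i\in F$, let $\hat x_i$ be a grid point nearest to $X_i$. Then $|\hat x_i-X_i|\leq Cm^{-0.9}$ for all $i$. Hence $X$ and $X+\xi$ lie in the box, and the guess is not discarded. Call its polytope $K$.

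For a constrained pair, both $\theta_e=\vartheta(X_i-X_j)$ and $\vartheta(y_e)$ are unit vectors. Their distance $\varepsilon_e$ is at most $Cm^{-0.9}$. Moreover,
\begin{equation}\label{eq:direction}
\varepsilon_e\leq\begin{cases}Cm^{-B}&\text{if }e\subseteq F,\\ C\big(w_c(X_i)+w_c(X_j)\big)&\text{if }e\cap F=\emptyset.\end{cases}
\end{equation}
At the configuration $X+\xi$ we have $y=X_i-X_j+\zeta$, where $\zeta=\xi_i-\xi_j$. Since $\langle\vartheta(y_e),\theta_e\rangle=1-\varepsilon_e^2/2$,
\begin{align*}
\langle\hat\theta_e,y\rangle&\geq|X_i-X_j|+\langle\theta_e,\zeta\rangle-\varepsilon_e^2-\varepsilon_e|\zeta|-m^{-B},\\
|y|&\leq|X_i-X_j|+\langle\theta_e,\zeta\rangle+C|\zeta|^2.
\end{align*}
Thus $X+\xi$ satisfies \eqref{eq:constraints} whenever
\begin{equation}\label{eq:sufficient}
s_e\pm\langle\theta_e,\zeta\rangle\geq C\big(\varepsilon_e^2+|\zeta|^2+m^{-B}\big),
\end{equation}
with the plus sign for a non-edge and the minus sign for an edge.

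If $e\notin\Gamma$, then \eqref{eq:sufficient} holds for every value of the jitter, because $s_e>m^{-1.7}$, $|\zeta|\leq2m^{-1.75}$ and $\varepsilon_e^2\leq Cm^{-1.8}$. If $e\subseteq F$, then (b) and \eqref{eq:direction} show that it holds whenever the jitter vanishes on $F$. The remaining pairs of $\Gamma$ form a matching $\mathcal M$ that avoids $F$.

\subsubsection*{Repairing the matching}
For a pair $e=\{i,j\}$ of colour $c$, put
$$S_e=m^2s_e,\qquad \lambda_e=W_c(X_i)+W_c(X_j),$$
where $W_c=C_1(1+m^2w_c^2)$ and $C_1\geq1$ is a large constant. By (a), $\sup W_c\leq Cm^{0.2}$ and $\int W_c^2\leq C$. For $e\in\mathcal M$, condition \eqref{eq:sufficient} follows from
$$S_e\pm\langle\theta_e,\Xi_i-\Xi_j\rangle\geq\lambda_e.$$
Let $\pi_e$ be the probability of this event given $X$.

Suppose that $S_e\leq4\lambda_e$. Some coordinate of $\theta_e$ has modulus at least $1/\sqrt d$. It suffices that $\Xi_j=0$ and that $\Xi_i$ points along this coordinate with the right sign, its length being the smallest power of $2$ that is at least $\sqrt d\,\lambda_e$. This length is available because $\lambda_e\leq Cm^{0.2}$. Hence $\pi_e\geq1/(12d^2\lambda_e^2)$.

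Suppose instead that $S_e>4\lambda_e$, so that $S_e>8$. It now suffices that $|\Xi_i|,|\Xi_j|\leq S_e/4$, and \eqref{eq:jitter} gives $\pi_e\geq1-43S_e^{-2}$. In both cases,
$$\pi_e\geq(1+a_e)^{-C},\quad\text{where}\quad a_e=\begin{cases}\lambda_e&\text{if }S_e\leq4\lambda_e,\\ S_e^{-2}&\text{otherwise}.\end{cases}$$
The set $F$ and the pairs of $\mathcal M$ are mutually disjoint, so their jitters are independent. It follows that
\begin{equation}\label{eq:product}
\pr(X+\xi\in K\mid X)\geq(2/3)^{|F|}\prod_{e\in\mathcal M}(1+a_e)^{-C}.
\end{equation}

To bound the product, fix a colour $c$ and condition on locations $(X_i)_{i\in R_c}$ for which \eqref{eq:locate} holds. Then $W_c$ is a fixed function, and the locations outside $R_c$ are still independent and uniform. For a pair $e=\{i,j\}$ of colour $c$ we have $\pr(S_e\leq s\mid X_i)\leq Csm^{-2}$ for all $s>0$. Using $\lambda_e\leq2\max\{W_c(X_i),W_c(X_j)\}$ and symmetry,
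\begin{align*}
\ex[a_e]&\leq4\,\ex\big[W_c(X_i)\one\{S_e\leq8W_c(X_i)\}\big]\\
&\qquad+\ex\big[\min\{1,S_e^{-2}\}\big]\\
&\leq Cm^{-2}\Big(\int W_c^2+1\Big)\leq Cm^{-2}.
\end{align*}
Expanding the product over the pairs of colour $c$ in $\mathcal M$ gives
$$\prod_{e\in\mathcal M\text{ of colour }c}(1+a_e)\leq\sum_{\mathcal M'}\prod_{e\in\mathcal M'}a_e,$$
where $\mathcal M'$ runs over \emph{all} matchings made of pairs of colour $c$. The variables $a_e$ of disjoint pairs are independent. So the right side has conditional mean at most $\prod_e(1+\ex[a_e])\leq e^C$. By Markov's inequality, it is at most $m^A$ with probability $1-O(m^{-A})$. Applying this to the three colours in \eqref{eq:product} proves \eqref{eq:convex}.

For $d=1$, use instead the locators of Lemma~\ref{lem:coarse} in Appendix~\ref{app:coarse}, with accuracy $r_0/100$. For the correct guess, $X$ and $X+\xi$ again lie in the box. For every constrained pair, $\vartheta(y_e)$ and $\theta_e$ are now the same element of $\{-1,1\}$. Thus $\varepsilon_e=0$, and the argument applies with $W_c=C_1$. This completes the proof of the theorem.

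\section{Conclusion}\label{sec:conc}
We have shown that a hard RGG on $\T^d$ with a fixed rational range $r<1/2$ can be compressed from its adjacency matrix, in polynomial time and with shared random bits, to within $2+o(1)$ bits of its entropy. For the same model, the probability of a typical graph, the posterior law of its locations and the entropy can all be approximated in randomized polynomial time.

The polynomials have large degree, mainly because of the enumeration of guesses and the calls to a volume algorithm, so the code is not a practical one. We have not treated the unit cube, ranges $r\geq1/2$ or unlabelled graphs. Ranges that shrink polynomially with $m$ appear to need a new idea, since we expect the number of pairs that require repair to grow polynomially in that case.

\begin{thebibliography}{99}

\bibitem{penrose}
M.~Penrose, \emph{Random Geometric Graphs}. Oxford University Press, 2003.

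\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{choi}
Y.~Choi and W.~Szpankowski, ``Compression of graphical structures: Fundamental limits, algorithms, and experiments,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~58, no.~2, pp. 620--638, 2012.

\bibitem{delgosha}
P.~Delgosha and V.~Anantharam, ``Universal lossless compression of graphical data,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~66, no.~11, pp. 6962--6976, 2020.

\bibitem{badiu1d}
M.-A. Badiu and J.~P. Coon, ``Structural complexity of one-dimensional random geometric graphs,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~69, no.~2, pp. 794--812, 2023.

\bibitem{hyperbolic}
D.~Celi\'nska-Kopczy\'nska and E.~Kopczy\'nski, ``Hyperbolic embeddings for graph compression,'' arXiv:2607.11379, 2026.

\bibitem{vcb}
P.~K. Vippathalla, J.~P. Coon, and M.-A. Badiu, ``On the entropy of a random geometric graph,'' arXiv:2601.10778, 2026.

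\bibitem{badiu2018}
M.-A. Badiu and J.~P. Coon, ``On the distribution of random geometric graphs,'' in \emph{Proc.\ IEEE ISIT}, 2018, pp. 2137--2141.

\bibitem{baker}
O.~Baker and C.~P. Dettmann, ``Entropy of random geometric graphs in high and low dimensions,'' arXiv:2503.11418, 2025.

\bibitem{breu}
H.~Breu and D.~G. Kirkpatrick, ``Unit disk graph recognition is NP-hard,'' \emph{Comput.\ Geom.}, vol.~9, pp. 3--24, 1998.

\bibitem{mcdiarmid}
C.~McDiarmid and T.~M\"uller, ``Integer realizations of disk and segment graphs,'' \emph{J.\ Combin.\ Theory Ser.\ B}, vol.~103, pp. 114--143, 2013.

\bibitem{diaz}
J.~D\'iaz, C.~McDiarmid, and D.~Mitsche, ``Learning random points from geometric graphs or orderings,'' \emph{Random Struct.\ Alg.}, vol.~57, 2020.

\bibitem{dani}
V.~Dani, J.~D\'iaz, T.~P. Hayes, and C.~Moore, ``Reconstruction of random geometric graphs: Breaking the $\Omega(r)$ distortion barrier,'' \emph{European J.\ Combin.}, vol.~121, 103842, 2024.

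\bibitem{dfk}
M.~Dyer, A.~Frieze, and R.~Kannan, ``A random polynomial-time algorithm for approximating the volume of convex bodies,'' \emph{J.\ ACM}, vol.~38, no.~1, pp. 1--17, 1991.

\bibitem{kls}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits, ``Random walks and an $O^*(n^5)$ volume algorithm for convex bodies,'' \emph{Random Struct.\ Alg.}, vol.~11, pp. 1--50, 1997.

\bibitem{doherty}
L.~Doherty, K.~S.~J. Pister, and L.~El~Ghaoui, ``Convex position estimation in wireless sensor networks,'' in \emph{Proc.\ IEEE INFOCOM}, 2001.

\bibitem{tvz}
L.~Trevisan, S.~Vadhan, and D.~Zuckerman, ``Compression of samplable sources,'' \emph{Comput.\ Complexity}, vol.~14, pp. 186--227, 2005.

\bibitem{klm}
R.~M. Karp, M.~Luby, and N.~Madras, ``Monte-Carlo approximation algorithms for enumeration problems,'' \emph{J.\ Algorithms}, vol.~10, pp. 429--448, 1989.

\bibitem{stein}
E.~M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

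\bibitem{jns}
P.~Jain, P.~Netrapalli, and S.~Sanghavi, ``Low-rank matrix completion using alternating minimization,'' in \emph{Proc.\ ACM STOC}, 2013.

\bibitem{rosenthal}
H.~P. Rosenthal, ``On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables,'' \emph{Israel J.\ Math.}, vol.~8, pp. 273--303, 1970.

\bibitem{bousquet}
O.~Bousquet, ``A Bennett concentration inequality and its application to suprema of empirical processes,'' \emph{C.\ R.\ Math.\ Acad.\ Sci.\ Paris}, vol.~334, pp. 495--500, 2002.

\end{thebibliography}

\appendices

\section{A locator of constant accuracy}\label{app:coarse}
We estimate distances by comparing neighbourhoods, as in \cite{dani}. The quantity estimated is the volume of the two crescents that also appears in \cite{vcb}.

\begin{lemma}\label{lem:coarse}
Let $d\geq1$, fix $\alpha>0$, and let $|R|\geq\sqrt m$. There is a locator based on $R$ such that, w.o.p., $\sup_z|f(z)-\iota(z)|\leq\alpha$ for some isometry $\iota$.
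\end{lemma}
\begin{proof}
Let $\mathcal B_z$ be the ball of radius $r$ around $z$, and put $D(z,z')=\vol(\mathcal B_z\triangle\mathcal B_{z'})$. Since $r<1/2$, a ball determines its centre. So $D$ is a continuous metric on $\T^d$, and it induces the usual topology. For $|z-z'|\leq r_0$ it is a strictly increasing function of $|z-z'|$.

A map $\T^d\to\T^d$ that preserves $D$ therefore preserves all small toroidal distances. It lifts to a rigid motion of $\R^d$ whose linear part maps $\Z^d$ into itself, so it is an isometry of $\T^d$. By the Arzel\`a--Ascoli diagonal argument, any sequence of maps whose additive distortion of $D$ tends to zero has a subsequence that converges uniformly to a map preserving $D$. It is thus enough to construct, for any fixed rational $\eta>0$, a locator such that w.o.p.
\begin{equation}\label{eq:distortion}
|D(f(z),f(z'))-D(z,z')|\leq16\eta\quad\text{for all }z,z'.
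\end{equation}

Let $\hat D(z,z')$ be the fraction of the points $X_i$, $i\in R$, that lie in $\mathcal B_z\triangle\mathcal B_{z'}$. This is a pseudometric, and it can be computed from the adjacency bits of $z$ and $z'$. Each set $\mathcal B_z\triangle\mathcal B_{z'}$ lies between two members of a fixed finite family whose volumes differ by at most $\eta/2$. By Hoeffding's inequality, w.o.p.\ $|\hat D-D|\leq\eta$ everywhere. Also, w.o.p.\ every $z$ is within $D$-distance $\eta$ of some $X_i$ with $i\in R$.

Choose greedily a maximal set $I\subseteq R$ whose points have pairwise $\hat D$-distances greater than $2\eta$. These points are $\eta$-separated for $D$, so $|I|$ is bounded by a constant. Every $z$ is within $\hat D$-distance $4\eta$ of one of them.

Fix a finite rational grid that is $\eta$-dense for $D$, and a rational table of the values of $D$ on this grid with error at most $\eta$. Search exhaustively for grid points $(y_i)_{i\in I}$ whose tabulated distances are within $4\eta$ of the numbers $\hat D(X_i,X_j)$. The grid points nearest to the $X_i$ are a solution. Define $f(z)=y_i$, where $i\in I$ minimizes $\hat D(z,X_i)$. Then $D(z,X_i)\leq5\eta$ and $|D(y_i,y_j)-D(X_i,X_j)|\leq6\eta$, which gives \eqref{eq:distortion}. If $I$ is too large or the search fails, the algorithm returns $0$.
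\end{proof}

\section{Two properties of spherical averages}\label{app:averages}
From now on $d\geq2$, $p=10$ and $\kappa=1/(d+1)$, and $\|\cdot\|_p$ is the norm of $L^p(\T^d)$. Fix a non-increasing piecewise polynomial $C^2$ function $\phi$ with rational coefficients, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. For $0<h\leq r_0$, put
$$\chi(y)=\one\{|y|\leq r\},\qquad\chi_h(y)=\phi\Big(\frac{|y|-r}{h}\Big).$$
Let $\omega$ be the surface area of the sphere of radius $r$, so that $\int|\nabla\chi_h|=\omega+O(h)$. Let $\nu_h$ be the probability measure with density proportional to $|\nabla\chi_h|$. For $u:\T^d\to\R^d$, define
$$\cT_hu(z)=d\int\vartheta(y)\,\langle\vartheta(y),u(z+y)\rangle\,\nu_h(dy).$$
This operator preserves the mean of $u$. The first part of the next lemma says that it damps every displacement field of mean zero. The second part is a form of the classical $L^p$-improving property of spherical averages.

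\begin{lemma}\label{lem:averages}
\begin{enumerate}
\item There are $C_0\geq1$ and $\rho_0\in(0,1)$ such that, for all $h_1,\ldots,h_l\leq r_0$ and all $u$ of mean zero,
$$\|\cT_{h_l}\cdots\cT_{h_1}u\|_p\leq C_0\rho_0^l\|u\|_p.$$
\item If $\|u\|_p\leq\alpha$, $t,h>0$ and $\lambda\geq1$, then the function
$$z\mapsto\int_{|u(x)|>t}\Big[\one_{\cS_{\lambda|u(x)|}}+\frac{|u(x)|}{h}\one_{\cS_h}\Big](x-z)\,dx$$
has $L^p$ norm at most $C\lambda\alpha(\alpha/t)^\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the fact that the Fourier transform of a smooth density on the unit sphere of $\R^d$ is $O(|v|^{-(d-1)/2})$ at frequency $v$ \cite[Ch.~VIII]{stein}.

For 1), let $\theta$ be uniform on the unit sphere, and put
$$\Theta(v)=d\,\ex\big[\theta\theta^\top\cos(2\pi\langle v,\theta\rangle)\big].$$
The Fourier multiplier of $\cT_h$ at $k\in\Z^d$ is an average of the symmetric matrices $\Theta(sk)$ over $s\in[r-h,r+h]$. For $v\neq0$ the cosine has modulus less than $1$ almost surely, because $d\geq2$. Since $d\,\ex[\theta\theta^\top]$ is the identity, $\|\Theta(v)\|<1$. By continuity and decay,
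$$\rho_0\triangleq\sup_{|v|\geq r/2}\|\Theta(v)\|<1.$$
So each $\cT_h$ has norm at most $\rho_0$ on the mean-zero fields in $L^2$. A product of $d+1$ of these operators has a multiplier of size $O((1+|k|)^{-(d+1)/2})$, which is square summable. It therefore maps $L^2$ to $L^\infty$ with uniformly bounded norm. This proves 1) for $l\geq d+1$. For smaller $l$, use $\|\cT_hu\|_p\leq d\|u\|_p$.

For 2), let $U\subseteq\T^d$ have volume $v>0$. We claim that
\begin{equation}\label{eq:improving}
\|\one_{\cS_\tau}*\one_U\|_p\leq C\tau v^{(1+\kappa)/p}\quad\text{for all }\tau>0.
\end{equation}
For $\tau>r_0$ this holds because the convolution is at most $v$. For $\tau\leq r_0$, the Fourier coefficients of $\one_{\cS_\tau}$ have modulus at most $C\tau(1+|k|)^{-1/2}$. Splitting Parseval's sum at $|k|=v^{-\kappa}$ gives
$$\|\one_{\cS_\tau}*\one_U\|_2^2\leq C\tau^2\big(v^{2-d\kappa}+v^{1+\kappa}\big)\leq C\tau^2v^{1+\kappa}.$$
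The convolution is also bounded by $C\tau$, and \eqref{eq:improving} follows. Now take $U=\{2^it<|u|\leq2^{i+1}t\}$, which has volume at most $(\alpha/2^it)^p$. By \eqref{eq:improving}, its contribution to the function in 2) has norm at most $C\lambda2^it(\alpha/2^it)^{1+\kappa}$. Summing over $i\geq0$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:locate}: A locator of accuracy $1/m$}\label{proof:locate}
We improve the locator of Lemma~\ref{lem:coarse} repeatedly. Each step uses a fresh batch of vertices, a device familiar from matrix completion \cite{jns}. Given a locator $f$ and a batch of $n$ new vertices, define
\begin{align}
f^+(z)=f(z)+\frac{d}{\omega n}\sum_j&\big[\chi(X_j-z)-\chi_h(f(X_j)-f(z))\big]\nonumber\\
&\times\vartheta(f(X_j)-f(z)),\label{eq:update}
\end{align}
where $j$ runs over the batch. Thus the estimate of $z$ is pulled towards neighbours that appear too far away, and pushed away from non-neighbours that appear too close. Everything in \eqref{eq:update} can be computed from adjacency bits.

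Suppose that $f(z)=\iota(z+u(z))$, where $\iota$ is an isometry and $u:\T^d\to\R^d$. Then $f^+(z)=\iota(z+u^+(z))$, where
\begin{align*}
u^+(z)&=u(z)+\frac{d}{\omega n}\sum_j\Psi_{X_j}(z),\\
\Psi_x(z)&=\psi\big(x-z,\,u(x)-u(z)\big),\\
\psi(y,v)&=[\chi(y)-\chi_h(y+v)]\,\vartheta(y+v).
\end{align*}

\begin{lemma}\label{lem:step}
For every $\eta>0$ there are $J,\Lambda\geq1$ and $\alpha_0>0$ with the following property. Let $1/m\leq\alpha\leq\alpha_0$, $h=J\alpha$ and $\max\{\Lambda/\alpha,\sqrt m\}\leq n\leq m$. Let $u$ be a fixed measurable field with $\|u\|_p\leq\alpha$ and $\sup|u|\leq\alpha^{0.9}$. Then w.o.p., uniformly in $\alpha$, $n$ and $u$,
$$\|u^+-\cT_hu\|_p\leq\eta\alpha,\qquad\sup|u^+|\leq\eta\alpha^{0.9}.$$
\end{lemma}

\begin{proof}
Put $\beta=\alpha^{0.9}$. We will choose an auxiliary $\varepsilon\in(0,1)$, then $J$, then $\Lambda$, and finally $\alpha_0$. The constants $C$ do not depend on these choices. We take $\alpha_0$ small enough that $h\leq\beta\leq r_0/10$.

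\emph{Step 1: the mean.} Fix $z$, and write $a=u(z)$ and $b=u(z+y)$, so that $\ex[\Psi_{X_j}(z)]=\int\psi(y,b-a)\,dy$. We have
$$\psi(y,b-a)=\psi(y,-a)+\Delta_1+\Delta_2,$$
where
\begin{align*}
\Delta_1&=-[\chi_h(y-a+b)-\chi_h(y-a)]\,\vartheta(y-a+b),\\
\Delta_2&=[\chi(y)-\chi_h(y-a)]\,[\vartheta(y-a+b)-\vartheta(y-a)].
\end{align*}
Since $\vartheta$ is odd, $\int\chi_h\vartheta=\int\chi\vartheta=0$. Hence $\int\psi(y,-a)\,dy$ is the change in the integral of $\vartheta$ over a ball of radius $r$ when its centre moves from $0$ to $-a$. In direction $\theta$, the boundary moves outwards by $-\langle a,\theta\rangle+O(|a|^2)$. Therefore
\begin{equation}\label{eq:self}
\int\psi(y,-a)\,dy=-\frac\omega d\,a+O(|a|^2).
\end{equation}
This cancels the term $u(z)$ in $u^+(z)$, up to $C\beta|u(z)|$.

Next, $|\Delta_2|\leq C|b|\one_{\cS_{2\beta}}(y)$. So $\int|\Delta_2|\,dy$ is at most $C\beta^2$, and as a function of $z$ it has $L^p$ norm at most $C\beta\alpha$.

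We compare $\Delta_1$ with $-\langle\nabla\chi_h(y),b\rangle\vartheta(y)$, whose integral is $(1+O(h))\frac\omega d\cT_hu(z)$. The two differ by at most $C\beta|b||\nabla\chi_h(y)|+\Delta_3$, where
$$\Delta_3=|\chi_h(y-a+b)-\chi_h(y-a)-\langle\nabla\chi_h(y),b\rangle|.$$
By Young's inequality, the integral of the first term has $L^p$ norm at most $C\beta\alpha$. Also, since $\phi$ is monotone, integration in polar coordinates gives
\begin{equation}\label{eq:oscillation}
\int\sup_{|v|\leq t}|\chi_h(y+v)-\chi_h(y)|\,dy\leq Ct\qquad(t\leq\beta).
\end{equation}
We split $\int\Delta_3\,dy$ into three ranges, which cover all cases.
\begin{enumerate}
\item[(i)] If $|b|\leq\varepsilon|a|$, we use \eqref{eq:oscillation} and $\int|\nabla\chi_h|\leq C$. The contribution is at most $C\varepsilon|u(z)|$.
\item[(ii)] If $|a|\leq\varepsilon h$ and $|b|\leq\varepsilon^2h$, the bound $\|\nabla^2\chi_h\|\leq Ch^{-2}$ gives $\Delta_3\leq C\varepsilon|b|h^{-1}\one_{\cS_{3h}}(y)$. The contribution has norm at most $C\varepsilon\alpha$.
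\item[(iii)] If $|b|>\varepsilon|a|$ and $|b|>\varepsilon^2h$, then $h+|a|+|b|\leq\lambda|b|$ with $\lambda=3\varepsilon^{-2}$. Hence
$$\Delta_3\leq\one_{\cS_{\lambda|b|}}(y)+C|b|h^{-1}\one_{\cS_h}(y).$$
By part 2) of Lemma~\ref{lem:averages}, the contribution has norm at most $C\varepsilon^{-2}(\varepsilon^2J)^{-\kappa}\alpha$.
\end{enumerate}
Collecting these terms, we obtain
\begin{equation}\label{eq:mean}
\|\ex[u^+]-\cT_hu\|_p\leq C\big(\varepsilon+\varepsilon^{-2}(\varepsilon^2J)^{-\kappa}+\beta\big)\alpha.
\end{equation}

For a pointwise bound, take $t=\alpha^{10/11}$. By \eqref{eq:oscillation} and Markov's inequality,
$$\int|\Delta_1|\,dy\leq Ct+\vol\{|u|>t\}\leq Ct+(\alpha/t)^{10}\leq Ct.$$
Together with \eqref{eq:self} and the bound on $\Delta_2$, this gives
\begin{equation}\label{eq:meansup}
\sup|\ex[u^+]|\leq C\big(\beta^2+\alpha^{10/11}\big)\leq C\alpha^{1/110}\beta.
\end{equation}

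\emph{Step 2: the fluctuation in $L^p$.} Put $Z=\sum_j(\Psi_{X_j}-\ex[\Psi_{X_j}])$ and $\mu(z)=\ex|\Psi_{X_j}(z)|$. We have
$$|\Psi_x(z)|\leq\one\big\{x-z\in\cS_{h+|u(x)|+|u(z)|}\big\}.$$
Split according to which of $h$, $|u(z)|$ and $|u(x)|$ is largest, and use part 2) of Lemma~\ref{lem:averages} in the last case. This gives $\|\mu\|_p\leq Ch$. The same display shows that $\|\Psi_x\|_p\leq b_0\triangleq C\beta^{1/p}$ for every $x$. By considering $\alpha\geq m^{-1/4}$ and $\alpha<m^{-1/4}$ separately, we find
\begin{equation}\label{eq:sizes}
\frac{b_0}{n\alpha}\leq Cm^{-1/50},\qquad n\beta\geq m^{1/40}.
\end{equation}

Rosenthal's inequality \cite{rosenthal} states that independent centred variables $Y_j$ satisfy
$$\ex\Big|\sum_jY_j\Big|^p\leq C\Big(\sum_j\ex|Y_j|^2\Big)^{p/2}+C\sum_j\ex|Y_j|^p.$$
Hence $\ex|Z(z)|^p\leq C(n\mu(z))^{p/2}+Cn\mu(z)$. Since $nh\geq1$, integration over $z$ gives $\ex\|Z\|_p\leq C\sqrt{nh}$.

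We next use Talagrand's inequality in the following form \cite{bousquet}. Let $S=\sup_g\sum_j(g(X_j)-\ex[g(X_j)])$, where $g$ runs over a countable class with $|g|\leq b_0$ and $\ex[g(X_j)^2]\leq\sigma^2$. Then
$$S\leq2\,\ex[S]+2\sigma\sqrt{nt}+3b_0t$$
with probability at least $1-e^{-t}$. Take $g(x)=\int\langle\Psi_x,\varphi\rangle$, with $\varphi$ in a countable dense subset of the unit ball of the dual of $L^p$. Then $S=\|Z\|_p$. H\"older's inequality gives $|g|\leq b_0$ and $\ex|g(X_j)|\leq\|\mu\|_p$, so we may take $\sigma^2=Chb_0$. With $t=\log^2m$ and \eqref{eq:sizes}, we get w.o.p.
\begin{align}
\frac{\|Z\|_p}{n\alpha}&\leq C\sqrt{\frac{J}{n\alpha}}+C\sqrt{\frac{Jb_0t}{n\alpha}}+\frac{3b_0t}{n\alpha}\nonumber\\
&\leq C\sqrt{J/\Lambda}+o(1).\label{eq:noise}
\end{align}

\emph{Step 3: the uniform fluctuation.} For $z\in\T^d$ and $|a|\leq\beta$, let $Z(z,a)$ be the centred sum of the vectors $\psi(X_j-z,u(X_j)-a)$, so that $Z(z)=Z(z,u(z))$. Each vector has norm at most $1$ and vanishes unless $X_j-z\in\cS_{3\beta}$. By Bernstein's inequality and \eqref{eq:sizes}, w.o.p.\ $|Z(z',a')|\leq\varepsilon n\beta$ for all $(z',a')$ in a fixed $m^{-3}$-net of polynomial size. Also, w.o.p.\ each shell $z'+\cS_{m^{-3}}$ contains at most $\log^2m$ points of the batch.

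Moving $(z,a)$ to the nearest net point changes the $j$th vector by at most $Cm^{-3}/h\leq Cm^{-2}$, unless $X_j$ lies in that shell. It changes each mean by $O(m^{-2})$. Hence w.o.p.
\begin{equation}\label{eq:noisesup}
\sup|Z|\leq\varepsilon n\beta+C\log^2m\leq2\varepsilon n\beta.
\end{equation}
Since $u^+=\ex[u^+]+\frac{d}{\omega n}Z$, the lemma follows from \eqref{eq:mean}, \eqref{eq:meansup}, \eqref{eq:noise} and \eqref{eq:noisesup} by choosing the parameters in the stated order.
\end{proof}

We now iterate. Fix a rational $\rho$ with $\max\{\rho_0,1/2\}<\rho<1$, and put $\eta=(\rho-\rho_0)/(6C_0)$. Take rational $J,\Lambda,\alpha_0$ from Lemma~\ref{lem:step}, and let $\alpha_l=\rho^l\alpha_0$.

Use $\lceil\sqrt m\rceil$ vertices of $R$ to build the locator $f_0$ of Lemma~\ref{lem:coarse}, with accuracy $\alpha_0/(4C_0)$. Obtain $f_{l+1}$ from $f_l$ by evaluating \eqref{eq:update} to within $m^{-2}$, with $h_l=J\alpha_l$ and a new batch of $\lceil\max\{\Lambda/\alpha_l,\sqrt m\}\rceil$ vertices of $R$. Stop at the first $l$ for which $\alpha_l\leq C_2/m$. There are $O(\log m)$ steps, and the number of vertices used is at most
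$$\frac{\Lambda m}{C_2(1-\rho)}+O(\sqrt m\log m),$$
which is below $m/4$ for a large constant $C_2$. The algorithm only has to maintain the values of $f_l$ at $z$ and at the points of $R$, so it runs in polynomial time.

At each step, absorb the mean of the displacement field into the isometry. Then $f_l(z)=\iota_l(z+u_l(z))$ with $u_l$ of mean zero, and w.o.p.\ $\sup|u_0|\leq\alpha_0/(2C_0)$. We claim that w.o.p., at every step,
\begin{equation}\label{eq:induction}
\|u_l\|_p\leq\alpha_l,\qquad\sup|u_l|\leq\alpha_l^{0.9}.
\end{equation}
Suppose that this holds up to $l$. The next batch is independent of $u_l$, so Lemma~\ref{lem:step} applies. Allowing for rounding and recentring, w.o.p.
$$u_{l+1}=\cT_{h_l}u_l+e_l,\qquad\|e_l\|_p\leq3\eta\alpha_l,$$
where $e_l$ has mean zero, and $\sup|u_{l+1}|\leq3\eta\alpha_l^{0.9}\leq\alpha_{l+1}^{0.9}$. Unrolling the recursion and applying part 1) of Lemma~\ref{lem:averages}, we obtain
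\begin{align*}
\|u_{l+1}\|_p&\leq C_0\rho_0^{l+1}\|u_0\|_p+3C_0\eta\sum_{i=0}^l\rho_0^{l-i}\alpha_i\\
&\leq\frac{\alpha_{l+1}}2+\frac{3C_0\eta}{\rho-\rho_0}\,\alpha_{l+1}=\alpha_{l+1}.
\end{align*}
A union bound over the steps proves \eqref{eq:induction}. At the last step $\alpha_l\leq C_2/m$, and \eqref{eq:induction} gives \eqref{eq:locate}. This completes the proof of Theorem~\ref{thm:locate}.

\end{document}
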